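# On Short Cycles and Decidable Extensions of Role Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which invariants of finite heaps can be added to the role logic RL² of Kuncak and Rinard, that is, to two-variable logic with counting, when an invariant may be applied to any number of fields. We prove an obstruction that does not depend on how the invariant is defined. Suppose that the invariant has arbitrarily large models, and that in all large models a fixed positive fraction of the objects lie on cycles of bounded length through objects of bounded degree. Then finite satisfiability is undecidable, already over the guarded fragment of RL².

A tree model property is therefore *necessary* for decidability. Take any logic over unary and binary predicates that effectively contains the guarded fragment, is effectively closed under conjunction and renaming, and has decidable finite satisfiability. Every sentence of this logic with arbitrarily large finite models of degree at most d has such models in which almost every object has a tree as its neighborhood. The proof uses the theorem TailoredMIP\* = RE of Bowen, Chapman and Vidick.

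Over the guarded fragment, we also determine exactly which invariants of bounded-degree heaps given by non-strict linear inequalities on neighborhood frequencies preserve decidability. Finally, we show that no sublinear number of objects can replace the positive fraction.

## 1 Introduction

**Role logic.** Kuncak and Rinard [1] introduced role logic for specifying linked data structures. The full logic has the power of first-order logic with transitive closure. Its fragment RL² is equivalent to two-variable logic with counting, C², and is decidable [2]. This yields a decision procedure for verification conditions.

Many heap invariants lie outside RL². The full logic lets a programmer define such an invariant once and apply it to many fields. Kuncak and Rinard also expected that RL² could be combined with the logic of graph types [3]. Both possibilities raise the question of which invariants a decidable extension of RL² can contain.

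**Tree models.** The published answers treat particular constructs, such as forests, linear orders, equivalences and transitive closure (Section 6). The customary explanation for the decidable cases is that models can be unfolded into trees [4]. This explanation is offered as a sufficient reason for decidability. It leaves room for a decidable extension, perhaps defined by recursion or arithmetic, that forces a heap to be full of short cycles.

We show that no such extension exists, provided that sentences can be renamed and conjoined and the cycles pass through objects of bounded degree. To our knowledge, this is the first condition on the shape of models known to be necessary for the decidability of arbitrary such extensions of C².

**Contributions.** All results concern finite structures with unary and binary predicates.

1. We call an invariant *cycle-dense* if it has arbitrarily large models and, in all large ones, a fixed positive fraction of the objects lie on cycles of bounded length and degree. Adding unboundedly many copies of any cycle-dense invariant to guarded RL² gives an undecidable logic (Theorem 4). The invariant need not be first-order, local, closed under disjoint unions, or computable.
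2. We derive an approximate tree model property for all decidable logics that contain guarded RL² and are effectively closed under conjunction and renaming (Theorem 10).
3. We present three further results:
   - an invariant with arbitrarily large models is cycle-dense if they have bounded degree, exclude a fixed minor, and have at least (1+β)n edges on n objects, for some β > 0 (Theorem 11);
   - a bounded-degree invariant given by non-strict linear inequalities on neighborhood frequencies keeps guarded RL² decidable exactly when unfolding preserves the inequalities (Theorem 12);
   - guarded RL² stays decidable under a requirement of any sublinear number of triangles in a graph of degree at most two (Proposition 13).

## 2 Example

Consider a storage system whose objects name their backups in a field f. Each object has at most one backup and serves as the backup of at most one object. In role logic this reads

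$$[\,\mathsf{card}^{\le 1} f \ \wedge\ \mathsf{card}^{\le 1}{\sim}f\,].$$

Let Ring(f) state this constraint together with a policy: more than a tenth of the objects lie on f-cycles of length three. The policy does not say which objects these are.

**Forcing most cycles to close.** An RL² formula can require that f maps a set V₀ onto V₁, V₁ onto V₂, and V₂ onto V₀, and has no other edges. It cannot require that three steps lead back to the starting object. It can, however, limit the three disjoint sets to 10.1% of the heap. Ring(f) then forces more than 99% of their objects to lie on triangles.

Now apply the policy to two fields that share their edges from V₂ to V₀. Two triangles with a common side form a square, so we can state that two compositions of bijections agree almost everywhere.

**The remaining errors.** Exactly commuting squares would give a grid, and hence undecidability by tiling. Here a constant fraction of the squares may fail. This defeats the tiling argument, because copies of one large tiled patch fill a torus with a small fraction of mismatches. We need a problem that stays undecidable at a fixed error rate, and we obtain one from the theory of non-local games.

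The positive fraction in the policy is essential. If it asks for only about n/log n of the n objects, then guarded specifications with any number of such policies are decidable.

## 3 A Recipe for Extending Role Logic

### 3.1 Guarded Formulas

Structures are finite and nonempty. By [1], RL² and C² are intertranslatable, so we write formulas with the variables x and y.

A formula is *guarded* if each of its quantifiers is of one of two kinds:

- a plain ∀ or ∃ applied to a formula with at most one free variable;
- a counting quantifier ∃^{≥k}y (g ∧ F), where g is an atom f(x,y) or f(y,x), or the same with x and y exchanged.

Finite satisfiability of guarded sentences is decidable in exponential time [5].

A property of structures is *expressible* if it holds exactly when the structure can be expanded, by auxiliary predicates, to a model of some fixed guarded sentence. For example, it is expressible that one relation is contained in another, or that a relation is a bijection between two sets. The existence of at least k objects is expressible with k disjoint nonempty sets.

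**Lemma 1.** *Let U₁,…,U_k be guarded formulas with one free variable, and let c₁,…,c_k be rational. The inequality Σ cᵢ|Uᵢ| ≥ 0 is expressible, where |Uᵢ| is the number of objects satisfying Uᵢ.*

*Proof.* Scale the coefficients to integers. Let s(x) be the sum of the positive cᵢ for which Uᵢ(x) holds, and let t(x) be the sum of the absolute values of the negative ones. The inequality holds exactly when there is an injection

$$\{(x,i):1\le i\le t(x)\}\ \longrightarrow\ \{(y,j):1\le j\le s(y)\}.$$

Introduce a binary predicate m_{ij}(x,y) for "(x,i) is sent to (y,j)". Require, for each x and i ≤ t(x), some j and y with m_{ij}(x,y) and j ≤ s(y). Require, for each y and j, at most one pair (x,i) with m_{ij}(x,y). These requirements are guarded. ∎

Taking Uᵢ to be true lets an inequality mention the size of the structure.

### 3.2 Invariants

**Definition 2.** An *invariant* is an isomorphism-closed class Q of structures over a finite vocabulary. A *copy* of Q is given by an injective renaming of that vocabulary. It holds in a structure if the corresponding reduct belongs to Q.

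A *Q-specification* is a conjunction of a guarded sentence and finitely many copies of Q. FinSat(Q) is the problem of deciding whether a given Q-specification has a finite model.

The invariant is fixed, and the number of copies is part of the input. The guarded sentence may mention the predicates of all copies. Every sentence of full role logic over unary and binary predicates defines an invariant.

### 3.3 Short Cycles

The *graph* of a structure joins two distinct objects if a binary predicate relates them in either direction. Neighbors, degrees, distances and cycles refer to this graph, so cycles have length at least three. Guarded sentences can define an auxiliary predicate for adjacency, and can therefore test degrees.

The *r-ball* of an object is the substructure induced by the objects within distance r, with the center distinguished. If degrees are at most d, it has at most (d+1)^r objects.

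**Definition 3.** A cycle is *r-short* if it has length at most r and all its objects have degree at most r. Let cyc_r(A) be the fraction of the objects of A that lie on an r-short cycle.

An invariant Q is *cycle-dense* if it has arbitrarily large members and there are r and δ > 0 such that cyc_r(A) ≥ δ for all sufficiently large A ∈ Q.

Objects of high degree, such as a null object, may be present. We simply do not count the cycles through them.

## 4 Cycle-Dense Invariants and their Undecidability

**Theorem 4.** *If Q is cycle-dense, then the halting problem many-one reduces to FinSat(Q).*

The proof has four steps:

1. a problem about permutations that is undecidable at a fixed error rate (Section 4.1);
2. a Q-specification that forces almost all marked cycles to close (Section 4.2);
3. a Q-specification that forces a square to commute almost everywhere (Section 4.3);
4. a translation of the permutation problem into squares (Section 4.4).

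### 4.1 Permutation Systems

A *permutation system* consists of:

- a finite set Π of names, including a name 1;
- a finite set of colors;
- a set of *admissible* triples (c, I, c′), where c and c′ are colors and ∅ ≠ I ⊆ Π;
- a set of *equations* (f, g, p) ∈ Π³, read as p = g∘f.

A *realization* on a finite nonempty set X consists of a coloring χ of X and a permutation of X for each name, with 1 denoting the identity. We require that (χ(x), I(x,y), χ(y)) is admissible whenever I(x,y) = {f : fx = y} is nonempty.

The *defect* of a realization is the maximum, over all equations (f, g, p), of the fraction of x ∈ X with px ≠ gfx. Thus admissibility holds exactly, while the equations may fail on a few points.

**Proposition 5.** *Let ε₀ = 10⁻⁵. From a Turing machine M one can compute a permutation system S_M with the following properties. If M halts, S_M has a realization of defect 0. If M does not halt, every realization of S_M has defect greater than ε₀.*

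The proof uses two published theorems, which we state first.

**Games.** A *game* has a finite set of questions and an answer group G_u = 𝔽₂^{Λ(u)} for each question u. It also has a probability distribution μ on pairs of questions. The pairs of positive probability are the *edges*, and each edge (u,v) has a set of *rejected* answers (a,b) ∈ G_u × G_v.

A *strategy* of dimension m gives, for each u, orthogonal projections P^u_a (a ∈ G_u) on ℂ^m whose sum is the identity. It loses with probability

$$\mathbb E_{(u,v)\sim\mu}\ \sum_{(a,b)\text{ rejected}}\mathrm{Tr}(P^u_aP^v_b)/m .$$

A unitary representation π of G_u determines such a family of projections by P^u_a = 𝔼_α (−1)^{a·α} π(α), where α is uniform in G_u.

**Fact 6** (Bowen, Chapman and Vidick [6, Theorems 1.1 and 2.31]). *From a Turing machine M one can compute a game with the following properties.*

- *If M halts, the groups G_u have representations by signed permutation matrices of a common size whose projections form a strategy that loses with probability 0.*
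- *If M does not halt, every strategy loses with probability at least 1/2.*

Their theorem gives further properties of the game and the strategy, which we do not need. For the next fact and the proof below, put ‖Z‖² = Tr(Z\*Z)/n for square matrices of any size.

**Fact 7** (Gowers and Hatami [7], as stated in [8, Theorem 1.6]). *Let G be a finite group and 0 < θ < 1/16. Let W map G to unitary n × n matrices, with ‖W(gh) − W(g)W(h)‖ < θ for all g, h. Then there are m with n ≤ m ≤ n/(1−4θ²), a unitary representation π of G on ℂ^m, and an isometry T: ℂⁿ → ℂ^m such that ‖W(g) − T\*π(g)T‖ < 42θ for all g.*

*Proof of Proposition 5.* Take the game for M. The names of S_M are 1, the pairs ⟨u,α⟩ with α ∈ G_u, and the tuples ⟨u,v,α,β⟩ with (u,v) an edge and (α,β) ∈ G_u × G_v. The colors are the sign vectors c ∈ {±1}^Π.

A coloring of an n-element set X, together with permutations for the names, determines signed permutation matrices. The matrix W_f sends the basis vector of x to χ(x)_f times the basis vector of fx. We write W_u(α) and W_{uv}(α,β) for the matrices of the two kinds of names. The intended identities are

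$$W_u(\alpha+\alpha')=W_u(\alpha)W_u(\alpha'),\qquad W_{uv}(\alpha,\beta)=W_u(\alpha)W_v(\beta). \tag{1}$$

For each identity W_p = W_gW_f in (1), include the equation (f, g, p). Declare (c, I, c′) admissible if both of the following hold:

- (i) c_p = c_f c′_g for every equation (f, g, p) with f ∈ I;
- (ii) for every edge (u,v) and rejected answer (a,b), the sum of (−1)^{a·α+b·β} c_{⟨u,v,α,β⟩} over all ⟨u,v,α,β⟩ ∈ I is zero.

Condition (ii) states, entry by entry, that

$$\mathbb E_{\alpha,\beta}\,(-1)^{a\cdot\alpha+b\cdot\beta}\,W_{uv}(\alpha,\beta)=0\quad\text{for all rejected }(a,b). \tag{2}$$

We also use the following identity for projections P and P′:

$$\mathrm{Tr}(PP')=n\,\|PP'\|^2. \tag{3}$$

*Suppose that M halts.* Let W_u be the representations of Fact 6, define W_{uv} by (1), and let W₁ be the identity matrix. All these are signed permutation matrices, so they define a coloring and permutations. By (1), condition (i) and all equations hold.

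The left side of (2) equals P^u_aP^v_b. The strategy never loses, so this product vanishes by (3). We therefore have a realization of defect 0.

*Suppose that some realization has defect at most ε₀.* We show that M halts. Consider an equation (f, g, p). By (i), the columns of W_p and W_gW_f at x agree whenever px = gfx. At any other x their difference has squared length 2. Hence

$$\|W_p-W_gW_f\|\le\sqrt{2\varepsilon_0}<\theta,\qquad\text{where }\theta=1/200.$$

Apply Fact 7 to each W_u. By adding trivial summands and changing bases, we may assume that all the resulting representations π_u have dimension m = ⌊n/(1−4θ²)⌋, and that T is the inclusion of the first n coordinates. Write W̄ for an n × n matrix W padded with zeros to size m.

The rows and columns of π_u(α) are unit vectors. Its entries outside the top left n × n block thus contribute at most 2(m−n)/n ≤ 9θ² to the squared norm. Therefore

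$$\|\pi_u(\alpha)-\overline W_u(\alpha)\|\le\sqrt{42^2+9}\;\theta<43\theta .$$

All the factors below have operator norm at most 1, so the triangle inequality gives

$$\|\pi_u(\alpha)\pi_v(\beta)-\overline W_{uv}(\alpha,\beta)\|\le 43\theta+43\theta+\theta=87\theta. \tag{4}$$

Let P^u_a be the projections of π_u. View the matrix inside the norm in (4) as a function of (α,β). By (2), its Fourier coefficient at a rejected answer (a,b) is exactly P^u_aP^v_b. Using (3), m ≥ n and Parseval's identity, we obtain on every edge

$$\sum_{(a,b)\text{ rejected}}\mathrm{Tr}(P^u_aP^v_b)/m\ \le\sum_{(a,b)\text{ rejected}}\|P^u_aP^v_b\|^2\ \le\ (87\theta)^2\ <\ 1/2 .$$

This strategy loses with probability less than 1/2. By Fact 6, M halts. ∎

### 4.2 From Invariants to Closed Cycles

A guarded formula cannot test whether a walk returns to its start. It can count the walks that *appear* to return, in the sense that their two ends have the same label. We restrict the number of these walks to slightly more than the least number of closed walks that Q allows. Almost all of them must then be closed.

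**Lemma 8.** *Let Q be cycle-dense. There is γ > 0 such that for every η > 0 there are ℓ ≥ 3 and a Q-specification Φ, with unary predicates V₀,…,V_{ℓ−1} and binary predicates e₀,…,e_{ℓ−1}, that satisfy the following.*

- *(a) In every model of Φ with n objects, the sets Vᵢ are disjoint and eᵢ is a bijection from Vᵢ to V_{i+1}, with indices modulo ℓ. The map e_{ℓ−1}∘⋯∘e₀ fixes all but at most ηn objects of V₀.*
- *(b) Φ has arbitrarily large models in which this map fixes every object of V₀ and |V₀| ≥ γn. We call these models* good.

*Proof.* Take r and δ from Definition 3. We may assume r ≥ 3. Put

$$b=(r+1)^r,\qquad \gamma=\delta/(r^2b).$$

For a structure A over the vocabulary of Q, obtain H(A) from the graph of A by deleting all edges at objects of degree greater than r. Guarded sentences can define adjacency in H(A). The r-short cycles are exactly the cycles of H(A) of length at most r.

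A *walk* is a sequence x₀,…,x_k with 1 ≤ k ≤ r, in which consecutive objects are adjacent in H(A) and x_{i+1} ≠ x_{i−1} for 0 < i < k. It is *closed* if x_k = x₀. Fewer than b walks start at any object.

Let w(A) be the number of closed walks divided by |A|. Let λ be the lower limit of w(A) as |A| → ∞ with A ∈ Q. Choose an integer n₀ and a rational number ρ such that

$$w(A)\ge\lambda-\eta/2\ \text{ for all }A\in Q\text{ with }|A|\ge n_0,\qquad \lambda<\rho<\lambda+\eta/2. \tag{5}$$

There are arbitrarily large A ∈ Q with w(A) ≤ ρ and cyc_r(A) ≥ δ. In each of them choose a maximal family of vertex-disjoint r-short cycles, and let k be its size.

Every r-short cycle meets the family. Every object on such a cycle is therefore within H(A)-distance r of one of the at most kr objects of the family. This gives δ|A| ≤ krb. Hence some length ℓ ≤ r is shared by at least k/r ≥ γ|A| cycles of the family. Fix an ℓ that works for arbitrarily large A, and call these structures *chosen*.

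The specification Φ states the following, where H is computed from the predicates of Q alone.

1. Q holds, and the number n of objects is at least n₀.
2. Each object has one of b labels, and distinct H-neighbors of an object have distinct labels.
3. At most ρn walks are *apparently closed*, meaning that their two ends have the same label.
4. The sets Vᵢ are disjoint, and eᵢ is a bijection from Vᵢ to V_{i+1} that relates only H-neighbors. Every x ∈ V₀ has the same label as e_{ℓ−1}⋯e₀x.

We check that item 3 is expressible. By item 2, a walk is determined by its start and its sequence of labels. The condition x_{i+1} ≠ x_{i−1} just says that these two objects have different labels. A guarded formula can test whether a given label sequence can be followed from x.

So for each j < b there is a guarded formula stating that exactly j apparently closed walks start at x. Lemma 1 now expresses item 3.

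*Proof of (a).* Every closed walk is apparently closed. By (5) and item 3, the number of apparently closed walks that are not closed is at most ρn − (λ − η/2)n ≤ ηn.

For x ∈ V₀, consider the sequence x, e₀x, …, e_{ℓ−1}⋯e₀x. It is a walk, because the Vᵢ are disjoint and 3 ≤ ℓ ≤ r. It is apparently closed by item 4. Different x give different walks, so at most ηn of these walks are not closed.

*Proof of (b).* Take a chosen A with at least n₀ objects. Label it greedily with b labels so that distinct objects within H(A)-distance r have distinct labels. Item 2 holds. Every apparently closed walk is closed, so item 3 follows from w(A) ≤ ρ.

Finally, interpret the Vᵢ and eᵢ along the at least γ|A| disjoint cycles of length ℓ. This gives a good model. ∎

The constant γ does not depend on η. The numbers n₀ and ρ need not be computable from Q and η, but we will use only one value of η.

### 4.3 From Cycles to Squares

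A *square* consists of disjoint sets X₀, X₁, X₂, X₃ and four bijections

$$f:X_0\to X_1,\qquad g:X_1\to X_2,\qquad f':X_0\to X_3,\qquad g':X_3\to X_2 .$$

Its *error* is the number of x ∈ X₀ with gfx ≠ g′f′x.

Let Φ and Φ′ be two versions of the specification of Lemma 8, over fresh and disjoint vocabularies. Define

$$\mathrm{Sq}(f,g,f',g')\ \equiv\ \Phi\wedge\Phi'\wedge f\subseteq e_0\wedge g\subseteq e_1\wedge f'\subseteq e'_0\wedge g'\subseteq e'_1\wedge\bigwedge_{2\le i<\ell}e_i=e'_i .$$

**Lemma 9.** *Consider a square in a structure with n objects.*

- *(a) If Sq(f,g,f′,g′) holds, the error is at most 2ηn.*
- *(b) Suppose that the error is 0, that |X₀| ≤ γn/2, and that Φ has a good model with n objects. Then the fresh predicates can be interpreted so that Sq(f,g,f′,g′) holds.*

*Proof.* (a) We have X₀ ⊆ V₀ ∩ V₀′. By Lemma 8(a), all but at most 2ηn objects x ∈ X₀ are fixed by the composite maps of both Φ and Φ′. For such an x, the injection e_{ℓ−1}∘⋯∘e₂ sends both gfx and g′f′x to x. These two objects are therefore equal.

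(b) In the good model, |V₀| ≥ 2|X₀|. Choose objects y_x and z_x of V₀ for each x ∈ X₀, all distinct. Transport the good model onto our domain along a bijection that sends

$$y_x\mapsto x,\qquad e_0y_x\mapsto fx,\qquad e_1e_0y_x\mapsto gfx,\qquad e_0z_x\mapsto f'x .$$

Such a bijection exists because the listed sources are distinct, and so are the listed targets. We have now interpreted Φ with f ⊆ e₀, g ⊆ e₁ and X₁ ∪ X₃ ⊆ V₁.

To interpret Φ′, transport this interpretation along the involution that exchanges fx and f′x for every x ∈ X₀. Then e′₀x = f′x and e′₁f′x = gfx = g′f′x. The involution moves only objects of V₁, so e′ᵢ = eᵢ for 2 ≤ i < ℓ. ∎

### 4.4 From Permutation Systems to Specifications

*Proof of Theorem 4.* Take γ from Lemma 8 and put

$$K=\lceil 4/\gamma\rceil,\qquad \eta=\varepsilon_0/(8K).$$

Fix Φ for this η. It depends only on Q.

Given M, compute S_M. Let 𝒯 consist of the equations of S_M together with the triples (f, 1, f) and (1, f, f) for all names f. The Q-specification Ψ_M states the following.

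1. The sets X₀, X₁, X₂, X₃ are disjoint, and the number n of objects satisfies n ≤ K|X₀|.
2. The relation j is a bijection from X₃ to X₂. For each name f there are bijections f₁: X₀ → X₁, f₂: X₁ → X₂ and f₃: X₀ → X₃.
3. Each object of X₀ ∪ X₁ has one color of S_M, and the bijection 1₁ preserves colors. If x ∈ X₀, y ∈ X₁ and the set I = {f : f₁x = y} is nonempty, then (χ(x), I, χ(y)) is admissible.
4. For each (f, g, p) ∈ 𝒯, the specification Sq(f₁, g₂, p₃, j) holds, with its own fresh predicates.

Item 1 is expressible by Lemma 1, and items 2 and 3 are guarded. So Ψ_M is computable from M. We show that it has a finite model exactly when M halts.

*Suppose that Ψ_M has a finite model.* Identify X₁, X₂ and X₃ with X₀ through the bijections 1₁, 1₂ and j. These three maps become the identity, and every fᵢ becomes a permutation of X₀. By item 3, the permutations f₁ and the coloring form a realization of S_M.

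Let D(σ,σ′) be the fraction of X₀ on which two permutations differ. This metric is invariant under composition with a permutation. By Lemma 9(a) and item 1,

$$D(g_2f_1,\,p_3)\le\zeta\quad\text{for all }(f,g,p)\in\mathcal T,\qquad\text{where }\zeta=2\eta K .$$

The triples (f, 1, f) and (1, f, f) give D(f₁,f₃) ≤ ζ and D(f₂,f₃) ≤ ζ for every name f. For each equation (f, g, p) we obtain

$$D(g_1f_1,\,p_1)\le D(g_1,g_2)+D(g_2f_1,\,p_3)+D(p_3,p_1)\le 4\zeta=\varepsilon_0 .$$

By Proposition 5, M halts.

*Suppose that M halts.* Take a realization of defect 0 on k points. Choose n with γn ≥ 4k such that Φ has a good model with n objects. The disjoint union of ⌊γn/(2k)⌋ copies of the realization is a realization of defect 0, on a set X with

$$\gamma n/4\le|X|\le\gamma n/2 .$$

A good model has three disjoint sets of size at least γn, so γ ≤ 1/3 and 4|X| ≤ n. We can thus place four disjoint copies X₀,…,X₃ of X in a domain of n objects.

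Let each fᵢ act as f, let j act as the identity, and copy the colors. Items 1–3 hold, and every square in item 4 has error 0. Apply Lemma 9(b) to each square. Their fresh predicates are disjoint, so the resulting interpretations combine into a model of Ψ_M. ∎

**Summary.** Apart from the existence of arbitrarily large members and the density of short cycles, the reduction uses nothing about Q. If Q is recursively enumerable, for instance if it is defined in full role logic, then FinSat(Q) is recursively enumerable too. Theorem 4 then makes it Σ⁰₁-complete.

## 5 Applications

### 5.1 Decidable Logics Have Tree-Like Models

By a *logic* we mean a set of sentences, coded as strings, each of which defines an invariant. Call a logic a *modular extension* if, within it, one can compute a translation of any guarded sentence, the conjunction of two sentences, and any injective renaming of a sentence.

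**Theorem 10.** *Let L be a modular extension with decidable finite satisfiability, and let F be a sentence of L.*

- *(a) If F has arbitrarily large finite models, then it has finite models A₁, A₂, … of increasing size with cyc_r(A_i) → 0 for every r.*
- *(b) If F has arbitrarily large finite models of degree at most d, then it has such models A₁, A₂, … of increasing size in which, for every r, the fraction of objects whose r-ball is a tree tends to 1.*

*Proof.* (a) Let Q be the class of finite models of F. Then FinSat(Q) reduces to finite satisfiability in L, so Q is not cycle-dense by Theorem 4. For every i we can therefore choose A_i ∈ Q, larger than its predecessors, with cyc_i(A_i) < 1/i. For i ≥ r we have cyc_r(A_i) ≤ cyc_i(A_i).

(b) A degree bound is expressible, so the same argument applies to the class of models of degree at most d. An r-ball that is not a tree contains a cycle of length at most 2r+1. Put R = max(d, 2r+1). In every A of degree at most d,

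$$\text{the fraction of objects whose $r$-ball is not a tree}\ \le\ (d+1)^r\,\mathrm{cyc}_R(A). \tag{6}$$

The right side tends to 0 along the sequence. ∎

### 5.2 Static Analysis with Graph Types

In the language of [1], a procedure with body `spec Ψ` refines one with body `spec false` exactly when Ψ is unsatisfiable. So once specifications may use copies of a cycle-dense invariant, refinement over finite heaps is undecidable. The next theorem shows that this is the typical outcome for data structures that add many cross links to a tree.

**Theorem 11.** *Let Q have arbitrarily large members, and fix d, t and β > 0. Suppose that every sufficiently large member, with n objects, has degree at most d, has at least (1+β)n edges, and has no K_t minor. Then Q is cycle-dense, and FinSat(Q) is undecidable.*

*Proof.* By a theorem of Thomassen [9], there is g ≥ 3 such that every graph with minimum degree at least 3 and girth greater than g has a K_t minor. Put k = ⌈2/β⌉ and r = max(d, gk).

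Suppose that a large member A has cyc_r(A) < β/(2d). Delete all edges at objects that lie on cycles of length at most r. The remaining graph has girth greater than r and at least (1+β/2)n edges.

Among its nonempty subgraphs with at least 1+β/2 times as many edges as vertices, take one with the fewest vertices. By minimality it is connected and has minimum degree at least 2. It has more edges than vertices, so it is not a cycle. It also has no path of k vertices of degree 2, since deleting these would remove at most k+1 ≤ (1+β/2)k edges.

Suppress its vertices of degree 2. Each new edge replaces a path of at most k edges. The result has minimum degree at least 3 and girth greater than r/k ≥ g. It therefore has a K_t minor, and so does A, a contradiction. ∎

Full binary trees whose leaves are linked from left to right satisfy the hypothesis: they are planar, have degree at most 3, and have about 3n/2 edges. Kotek, Veith and Zuleger [10] showed that C² remains decidable together with *one* structure of bounded tree-width described in monadic second-order logic. Theorem 11 shows that no such family with bounded degree and a linear surplus of edges can be used for arbitrarily many fields.

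For a decidable modular extension, the theorem has the following consequence. Suppose that a sentence has arbitrarily large finite models, all of bounded degree and with at least (1+β)n edges. Then every finite graph is a minor of one of these models.

### 5.3 Frequency Invariants

For a natural class of invariants, the necessary condition yields an exact criterion. Fix a vocabulary, a degree bound d and a radius r.

The *unfolding* at an object is the rooted tree of non-backtracking walks of length at most r that start there. Its nodes and edges inherit their predicates from the structure. An r-ball that is a tree is isomorphic to the unfolding at its center.

For A of degree at most d, let s(A) be the vector of frequencies of the isomorphism types of r-balls. Let s\*(A) be the vector of frequencies of the unfoldings. Both vectors lie in the same finite-dimensional space. For a set P defined by finitely many non-strict linear inequalities with rational coefficients, put

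$$Q_P=\{A:\ A\text{ has degree at most }d\text{ and }s(A)\in P\}.$$

**Theorem 12.** *If s\*(A) ∈ P for every A ∈ Q_P, then FinSat(Q_P) is decidable in exponential time. Otherwise it is Σ⁰₁-complete.*

*Proof.* We use two standard observations; see [11].

First, in structures of degree at most d, each type of unfolding is definable by a guarded formula. Let t₀(x) be the atomic type of x. Let t_{i+1}(x) consist of t₀(x) and the multiset of pairs (atomic type of (x,y), tᵢ(y)) over the neighbors y of x. Each value of t_r is defined by a guarded formula.

By induction on i, the subtree of depth i at y that points away from a neighbor x is determined by tᵢ(y), tᵢ(x) and the atomic type of (x,y). In the inductive step we remove the entry of x from the multiset of y. Hence t_r determines the unfolding. By Lemma 1, rational linear constraints on s\* are expressible.

Second, every satisfiable guarded sentence with a finite model B has a finite model with no cycle of length at most 2r+1. Orient the edges of B and take the free group on them. By residual finiteness, it has a finite quotient Γ in which no nontrivial reduced word of length at most 2r+1 vanishes.

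On B × Γ, let (x,h) inherit the atomic type of x. For each oriented edge e from x to y, relate (x,h) and (y,he) as x and y are related. The projection to B is onto, and maps the neighbors of each object bijectively to the neighbors of its image. It therefore preserves all guarded formulas, by induction. A cycle of length at most 2r+1 would spell a nontrivial reduced word that vanishes in Γ.

*The decidable case.* In a given specification, replace each copy of Q_P by a guarded sentence expressing that the corresponding reduct has degree at most d and s\* ∈ P. By hypothesis, every model of the original specification expands to a model of the new sentence.

Conversely, if the new sentence has a finite model, it has one with no cycle of length at most 2r+1. There s = s\* in each reduct, so the original specification holds. The translation takes polynomial time, and we apply [5].

*The undecidable case.* Let A ∈ Q_P with s\*(A) ∉ P. Since P is closed, s\*(A) has ℓ₁-distance κ > 0 from P. Put

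$$Q'=\{B\in Q_P:\ s^*(B)=s^*(A)\}.$$

This class contains all disjoint unions of copies of A. Each B ∈ Q′ satisfies ‖s(B) − s\*(B)‖₁ ≥ κ, so at least a fraction κ/2 of its r-balls are not trees. By (6), Q′ is cycle-dense.

The condition s\*(B) = s\*(A) is expressible, so FinSat(Q′) reduces to FinSat(Q_P). Theorem 4 gives hardness, and Q_P is decidable, which gives membership in Σ⁰₁. ∎

For example, in heaps of degree at most 3, the invariant "at most 1% of the objects lie on triangles" preserves decidability. The invariant "at least 1% of the objects lie on triangles" destroys it.

### 5.4 The Role of the Hypotheses

Let Q_t be the class of structures with one binary predicate and degree at most 2 in which at least t(n) of the n objects lie on triangles. For t(n) = ⌈δn⌉ with 0 < δ ≤ 1, Theorem 4 applies. For every sublinear t, the outcome is the opposite.

**Proposition 13.** *If t(n) ≥ 1 for all n and t(n)/n → 0, then FinSat(Q_t) is decidable.*

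*Proof.* We claim that a specification has a finite model exactly when its guarded part has a finite model A in which, for each copy of Q_t, the reduct has degree at most 2 and contains a triangle.

Necessity follows from t(n) ≥ 1. For sufficiency, take k disjoint copies of A. This preserves guarded sentences, and each reduct now has at least 3k objects on triangles. For large k we have 3k ≥ t(k|A|).

A C² sentence can assert a triangle using three singleton predicates. The condition is therefore decidable by [2]. ∎

**A note on the degree bound.** We cannot count cycles through objects of unbounded degree. Every object of a large complete graph lies on a triangle, yet complete graphs are definable in C².

**A note on the converse.** Outside Theorem 12, avoiding short cycles does not guarantee decidability. Let Q consist of the edgeless structures whose size is a positive power of a prime from a fixed undecidable set. By Lemma 1, a specification can require that a given prime divides the size. So FinSat(Q) is undecidable.

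## 6 Related Work

Grädel, Otto and Rosen [12] proved many extensions of two-variable logic undecidable. For C², two equivalence relations [13] or two linear orders [14] already suffice. These results encode grids or machines exactly, using the particular construct at hand, and our use of commuting squares comes from that tradition. They need only a fixed number of special relations. Theorem 4 uses an unbounded number, but applies to every cycle-dense invariant.

On the positive side, finite satisfiability is decidable for C² with two forests [15], and for C² with one structure of bounded tree-width [10]. Jeż, Michaliszyn and Witkowski [16] recently proved it decidable for two-variable logic with arbitrarily many successor relations. This agrees with our result, since lists have no short cycles. Stating cardinality constraints through injections, as in Lemma 1, is a familiar device. Benedikt, Lu, Perry and Tan [17] decide a two-variable logic with much richer linear constraints.

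Vardi [4] identified the tree model property as the reason for the decidability of modal logics. The best-known converse of this kind is Seese's theorem [18]: decidability of monadic second-order logic with edge quantification on a class of graphs implies bounded tree-width. Theorem 10 is a converse for much weaker logics, and its conclusion is local. By Theorem 11, decidability here can even force *unbounded* tree-width.

Van Benthem, ten Cate and Väänänen [19] characterize several fragments of first-order logic through properties such as compactness and invariance, and leave the two-variable case open. We give a necessary condition for decidability, not a characterization of expressive power.

The computational hardness in our proof comes from [6], which strengthens MIP\* = RE [20]. Bowen, Chapman, Lubotzky and Vidick [21] use it to refute the Aldous–Lyons conjecture. They show that the best score of finite permutation actions on a test cannot be approximated, where the test is part of the input. Our invariant is fixed and arbitrary, so we need equations of fixed length and an error rate independent of the machine.

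Proposition 5 obtains these by listing all parities of an answer. This is the linearity test of Blum, Luby and Rubinfeld [22], used for quantum strategies by Natarajan and Vidick [23], and we claim no novelty for the method. A recent preprint [24] strengthens MIP\* = RE to linear systems; we do not use it. The new step is Lemma 8, which extracts a test for closed cycles from any cycle-dense invariant.

## 7 Conclusions

A decidable extension of role logic whose sentences can be renamed and conjoined cannot force a positive density of short, bounded-degree cycles in large finite heaps. This holds whatever means the extension uses to define its invariants. For frequency invariants over guarded RL², it locates the boundary of decidability exactly.

Two questions remain open. Our reduction uses a number of copies of the invariant that grows with the machine, and we do not know whether a fixed number always suffices. Our argument also counts objects, so it says nothing about satisfiability over infinite structures.
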